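# Success Visitation Matching Preserves Optimality: A Short Proof via Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense process reward is a safe substitute for a sparse outcome reward only if maximizing it still solves the task. Tsao, Wagenmaker, and Levine proved that their *success visitation matching* reward has this property in deterministic environments, for any data and any reward scale. Their proof classifies states by whether success remains reachable, evaluates the unreachable ones, and treats the rest by backward induction. We replace these steps with a single comparison: given a failed episode, the successful episode that agrees with it longest collects all of its bonuses. This proves the full theorem. It also shows that a policy within $\epsilon$ of optimal for the process reward is within $\epsilon$ of optimal for the outcome reward.

## 1 Introduction

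Reinforcement learning (RL) is often slow when the only feedback is whether the task was completed. Intermediate rewards can help, but the learner may come to prefer collecting them to finishing the task. Tsao et al. [1] propose the success visitation matching (SVM) reward, which favors state-actions that were more frequent in past successes than in past failures. Their main theorem [1, Theorem 4.1] says that, under deterministic transitions, every policy maximizing this reward also maximizes the probability of success.

The theorem places no bound on the weight of the intermediate rewards, so they cannot be treated as a small perturbation. A failed episode that tracks the data can earn far more than a successful episode that does not. To rule out a failure, we must therefore compare it with the right success.

In this work, we observe that *the right success is the one that shares the longest prefix with the failure*. After a constant shift, the intermediate rewards are nonnegative bonuses paid only on recorded successes. If the failure earned a bonus beyond the shared prefix, we could splice a recorded success onto it there and obtain a longer shared prefix. The chosen success thus earns every bonus that the failure does, and the outcome reward as well. The resulting proof is two paragraphs long, needs no induction or case analysis, and invokes no outside result.

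## 2 Related Work

**Success visitation matching.** The reward and the theorem are due to Tsao et al. [1], and the proof in their appendix is the only earlier one we know of. It defines *success reachability* for each state and step, computes the value of every policy at nonterminal states where success is unreachable, and shows by backward induction that maximizing trajectories preserve reachability. Two ingredients of our argument come from their work: clipping puts a floor under the reward, and a recorded success can be replayed from any state-action on it. Our contribution is the longest-prefix comparison, which replaces the reachability analysis, and the bound for approximate maximizers that follows from it.

**Reward shaping and optimality.** Ng et al. [2] show that potential-based shaping leaves the set of optimal policies unchanged. Memarian et al. [3] reach the same conclusion in deterministic environments for rewards that order all trajectories identically. Neither result covers the SVM reward, which can strictly prefer one success to another from the same initial state. Zhai et al. [4] analyze intermediate rewards in deterministic goal-reaching problems, under assumptions on the arrangement and size of the rewards that are not made here. For a different reward, Chen et al. [5, Corollary S5] turn a per-trajectory margin into a bound on the success rate, as our final step does.

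**Exchange arguments.** Splicing two solutions, and choosing a solution that agrees with a given one as far as possible, are standard devices in the analysis of algorithms [6]. The passage from best episodes to best policies is Bellman's principle of optimality [7], which is also used in [1, 3]. We include its short proof.

## 3 Preliminaries

We work in the setting of [1]. The state space $\mathcal S$ and action space $\mathcal A$ are countable, the horizon is $H$, and the initial state is drawn from an arbitrary distribution. Transitions are given by a map $P:\mathcal S\times\mathcal A\to\mathcal S$. An *episode* is a sequence $\tau=((s_1,a_1),\dots,(s_H,a_H))$ with $s_{h+1}=P(s_h,a_h)$.

The outcome reward is $r^{\mathrm{out}}:\mathcal S\to\{0,1\}$. An episode *succeeds* if it visits a state with $r^{\mathrm{out}}=1$, and *fails* otherwise. As in the appendix of [1], such a state leads to an absorbing state $s_{\mathrm{term}}$ with outcome reward $0$, and $s_{\mathrm{term}}$ is visited only after success.

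Policies may be randomized. As in the proof in [1], they may depend on the step $h$ as well as the state (see Section 4.2). Our argument is unchanged if they may depend on the whole history. We write $\mathcal J(\pi)$ for the expected total outcome reward of $\pi$, which is its probability of success.

## 4 Optimality of Success Visitation Matching

We first state the result, and then examine which of its assumptions matter.

### 4.1 Maximizing the Process Reward Maximizes Success

Let $\mathfrak D$ be a finite collection of episodes, split into successes $\mathfrak D^+$ and failures $\mathfrak D^-$. Let $\widehat w_h^\pm(s,a)$ be the fraction of episodes in $\mathfrak D^\pm$ that play $(s,a)$ at step $h$, taken to be $0$ if the collection is empty. For $\lambda,\beta>0$, the SVM reward is

$$
r_h^{\mathrm{svm}}(s,a):=r^{\mathrm{out}}(s)+\lambda\cdot\mathrm{clip}_\beta\!\left(\log\frac{\widehat w_h^+(s,a)}{\widehat w_h^-(s,a)}\right),\tag{1}
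$$

where $\mathrm{clip}_\beta$ truncates to $[-\beta,\beta]$. The logarithm is $-\infty$ whenever the numerator vanishes, and $+\infty$ when only the denominator does. Define the *return* $R(\tau):=\sum_{h=1}^H r_h^{\mathrm{svm}}(s_h,a_h)$, and let $\mathcal J^{\mathrm{svm}}(\pi):=\mathbb E^\pi[R(\tau)]$.

**Theorem 4.1.** *In the setting of Section 3, for every $\mathfrak D$, all $\lambda,\beta>0$, and every policy $\pi$,*

$$
\sup_{\pi'}\mathcal J(\pi')-\mathcal J(\pi)\;\le\;\sup_{\pi'}\mathcal J^{\mathrm{svm}}(\pi')-\mathcal J^{\mathrm{svm}}(\pi).\tag{2}
$$

*In particular, every maximizer of $\mathcal J^{\mathrm{svm}}$ is a maximizer of $\mathcal J$.*

The proof is in Appendix A. The last sentence of the theorem is [1, Theorem 4.1]. Inequality (2) extends it to approximate maximizers, with no loss depending on $H$, $\lambda$, or $\beta$. Equality holds when $\mathfrak D^+$ is empty, since the two rewards then differ by a constant.

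The proof uses (1) only through the *bonus* $b_h(s,a):=r_h^{\mathrm{svm}}(s,a)-r^{\mathrm{out}}(s)+\lambda\beta$, which satisfies

$$
b_h(s,a)\ge0,\qquad\text{and}\qquad b_h(s,a)=0\ \text{ whenever }\ \widehat w_h^+(s,a)=0.\tag{3}
$$

The theorem therefore holds for any real-valued bonus satisfying (3).

### 4.2 Understanding the Assumptions

The following two examples are not needed for the proof. In both, $x$ is the initial state and $g$ is the only successful state. We set $c:=\lambda\beta$ and add the constant $Hc$ to all returns.

**Must policies be allowed to depend on the step?** Yes. The preliminaries of [1] write policies as functions of the state, while the proof there chooses actions separately at each state and step. These readings agree when the state records the step. Otherwise the second is the one needed for the theorem to hold.

To see this, let $H=3$, and let the action *wait* stay at $x$ and the action *go* move to $g$. Let $\mathfrak D$ consist of the success with actions (*wait*, *go*, *wait*) and the failure that always waits. The three steps of the success carry bonuses $c,2c,2c$, and all other bonuses vanish. A stationary policy that waits at $x$ with probability $p$ succeeds with probability $1-p^2$. With the best action at $g$, its expected return is

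$$
(1-p)+p(1-p)(1+5c)+p^2c=1+5cp-(1+4c)p^2.
$$

For every $c>0$ the maximum is attained at some $p>0$, although only $p=0$ maximizes success.

**Must transitions be deterministic?** The assumption cannot be dropped. Let $H=2$. From $x$, let *safe* always reach $g$, and let *risky* reach $g$ with probability $1-\delta$ and otherwise stay at $x$. Let $\mathfrak D$ consist of one success and one failure, both playing *risky* at each step. Starting with *safe* earns at most $1+2c$. Always playing *risky* earns $c+(1-\delta)(1+2c)$ in expectation, which is larger whenever $0<\delta<c/(1+2c)$.

## 5 Conclusion

We have shown that the optimality theorem for SVM rewards follows from one splice: any avoidable failure can be replaced by a success without giving up a bonus. The same comparison bounds the loss in success probability of an approximate maximizer. The argument relies on deterministic transitions and on bonuses that vanish outside the recorded successes. A learned discriminator need not have the second property, and guarantees for that case remain a natural question.

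## A Proof of Theorem 4.1

Up to the constant $-H\lambda\beta$, the return of an episode is the sum of its bonuses, plus $1$ if it succeeds. Call a failed episode *avoidable* if some successful episode has the same initial state.

**Every avoidable failure can be improved by at least 1.** Let $\tau=((s_h,a_h))_{h\le H}$ be an avoidable failure. Among the successful episodes starting at $s_1$, let $\tau'$ share the longest prefix of state-actions with $\tau$. Consider any step $h$ with $b_h(s_h,a_h)>0$. By (3), some $\sigma\in\mathfrak D^+$ also plays $(s_h,a_h)$ at step $h$. Since $\tau$ fails, $s_h\ne s_{\mathrm{term}}$, so the success of $\sigma$ occurs at step $h$ or later. Following $\tau$ through step $h$ and $\sigma$ afterwards therefore gives a successful episode. By maximality, $\tau'$ also agrees with $\tau$ through step $h$. Thus $\tau'$ collects every positive bonus of $\tau$. Its other bonuses are nonnegative and it succeeds, so

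$$
R(\tau')\ge R(\tau)+1.\tag{4}
$$

**Concluding the proof.** Let $V_h(s)$ be the largest total SVM reward that an action sequence can earn from $s$ over steps $h,\dots,H$, with $V_{H+1}:=0$. The maximum exists because $\mathfrak D$ is finite, so the reward takes finitely many values. The policy that always plays the first action of a best sequence earns $V_h(s_h)-V_{h+1}(s_{h+1})$ at step $h$, and hence $V_1(s_1)$ in total. No episode from $s_1$ earns more, so $\sup_{\pi'}\mathcal J^{\mathrm{svm}}(\pi')=\mathbb E[V_1(s_1)]$. For any policy $\pi$, then,

$$
\begin{aligned}
\sup_{\pi'}\mathcal J(\pi')-\mathcal J(\pi)
&\le\mathbb P^\pi[\tau\text{ is an avoidable failure}]\\
&\le\mathbb E^\pi[V_1(s_1)-R(\tau)]
=\sup_{\pi'}\mathcal J^{\mathrm{svm}}(\pi')-\mathcal J^{\mathrm{svm}}(\pi).
\end{aligned}
$$

The first inequality holds because every policy fails from an initial state that has no successful episode. The second holds because $V_1(s_1)-R(\tau)$ is always nonnegative and, by (4), is at least $1$ on avoidable failures. This proves (2). $\qquad\blacksquare$
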